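\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}[1]{\mathbb{S}^{#1}}
\newcommand{\dd}{\mathop{}\!\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dbar}{\bar\partial}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Bias}{Bias}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}

\title{Arbitrarily small bias for the Fisher--von~Mises--Langevin
concentration and its doubly exponential price}
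\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The concentration of the Fisher--von~Mises--Langevin distribution has no
unbiased estimator. We ask how small the bias can be made, over all
concentrations at once, with a fixed number $N$ of observations on
$\Sph{n-1}$. If $(N-1)(n-1)\le4$, every estimator of finite variance has
unbounded bias. Otherwise the bias can be brought below any $\eps>0$, and the
least variance at which this can be done is
$\exp\exp\{(\pi\beta/2+o(1))/(N\eps)\}$, where $\beta=0.2801\ldots$ is
Bernstein's constant. This law is one end of an asymptotically exact
bias--variance formula that holds uniformly in $N$. The formula is governed by
a planar obstacle problem whose source term is the Fisher information.
\end{abstract}

\section{Introduction}\label{sec:intro}

Wind bearings, magnetization vectors and normalized word embeddings are all
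observations on a unit sphere $\Sph{n-1}\subset\R^n$. The usual model for them
is the Fisher--von~Mises--Langevin (FvML) distribution~\cite{mardia}, which has
a mean direction $\mu$ and a concentration $\kappa$. The maximum likelihood
estimator (MLE) of $\kappa$ can be badly biased, and corrections to it have long
been in use~\cite{best}. Jabbar, Jiang and Popov~\cite{jjp} recently proved that
no correction can succeed entirely: $\kappa$ has no unbiased estimator at any
sample size $N$. They respond by estimating $\kappa^2$ instead.

Their theorem excludes a bias of zero, but it gives no positive lower bound.
This work keeps $\kappa$ as the target and asks: with the same $N$ observations,
how close to unbiased can an estimator be, and at what cost? To make this
precise, let $A_n=I_{n/2}/I_{n/2-1}$, so that $1/(NA_n'(\kappa))$ is the
Cram\'er--Rao bound. Put
$\Bias(\hat\theta)\coloneqq\sup_{\mu,\kappa}\abs{\E_{\mu,\kappa}\hat\theta-\kappa}$
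and
\begin{equation}\label{eq:B}
 B_N(K)\coloneqq\inf\Bigl\{\Bias(\hat\theta):\
 \Var_{\mu,\kappa}\hat\theta\le\frac{K}{NA_n'(\kappa)}
 \text{ for all }\mu,\kappa\Bigr\}.
\end{equation}

Doss and Sethuraman~\cite{doss} showed that, in the absence of an unbiased
estimator, driving the bias to zero drives the variance to infinity. Liu and
Brown~\cite{liu} and Hirano and Porter~\cite{hirano} proved results of the same
kind for singular and for nondifferentiable functionals. General quantitative
inequalities are due to Chen~\cite{chen} and to Derumigny and
Schmidt-Hieber~\cite{derumigny}, and Low~\cite{low} found the exact trade-off
for linear functionals in Gaussian noise. Closest to our problem is the
estimation of absolute values of Gaussian means. There Lepski, Nemirovski and
Spokoiny~\cite{lns} estimate a trigonometric approximation of $\abs x$ without
bias, and Cai and Low~\cite{cai} obtain a minimax risk containing Bernstein's
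constant $\beta$ for bounded means, together with the rate for unbounded means.
In those constructions a bias of $\eps$ costs a variance of at most
$\exp(O(\eps^{-2}))$. To our knowledge, it was not known whether $B_N(K)$ even
tends to zero as $K\to\infty$.

We determine $B_N(K)$ to first order. It is infinite when $(N-1)(n-1)\le4$.
For all other $N$, and uniformly in $N$,
\begin{equation}\label{eq:main}
 B_N(K)=\frac{\beta+o(1)}{N\,s_n\bigl(\frac{\log K}{2N}\bigr)}
 \qquad\text{as }K\to\infty.
\end{equation}
Here $s_n(\lambda)$ is the slope at the origin of the solution of an obstacle
problem. It behaves like $\sqrt{2\lambda/n}$ for small $\lambda$ and like
$\frac2\pi\log\lambda$ for large $\lambda$. For a fixed sample, therefore,
\[
 B_N(K)\sim\frac{\pi\beta}{2N\log\log K}.
\]
In words, \textbf{the bias can be made arbitrarily small, but only at a doubly
exponential cost in variance}. This cost is paid at every parameter value, and
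its leading constant does not depend on the dimension. For growing samples,
\eqref{eq:main} shows that a worst-case bias of order $N^{-1}$ costs a variance
exponential in $N$, and one of order $N^{-2}$ costs a variance doubly
exponential in $N$.

Several tools are borrowed. Obtaining estimators by inverting a Laplace
transform is classical~\cite{tate}. Rescaling at the corner of $\abs x$ to reach
functions of exponential type goes back to Bernstein~\cite{bernstein38}. The
pairing of an obstacle problem with H\"ormander's $\dbar$-estimate is familiar
from weighted Bergman kernels~\cite{berman}. One of our two logarithms is a
relative of the logarithmic rate of polynomial approximation under the weight
$e^{-\abs x}$~\cite{fgr,lubinsky,bizeul}, although we do not use those results.

Section~\ref{sec:background} collects estimates for the FvML family, and
Section~\ref{sec:obstacle} studies the obstacle problem.
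Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:upper}
constructs estimators that attain them. Section~\ref{sec:price} combines the
two, and Section~\ref{sec:conclusion} concludes.

\section{Background}\label{sec:background}

This section records the properties of the model that we need, in forms that are
uniform in $\kappa$ and $N$. The dimension $n\ge2$ is fixed, and
\[
 \alpha\coloneqq\frac{n-1}2,\qquad q\coloneqq\alpha+\frac32,\qquad
 \nu\coloneqq(N-1)(n-1).
\]
Thus $\nu\ge5$ is equivalent to $N\alpha\ge q+1$. Positive constants $c,C$, and
those implied by $\asymp$, depend only on $n$ unless we say otherwise. We always
write $z=x+iy$.

\subsection{The Fisher--von~Mises--Langevin distribution}

Let $\eta=\kappa\mu\in\R^n$ with $\norm\mu=1$. Under $P_\eta$ the observations
$X_1,\dots,X_N$ are independent, with density $e^{\eta\cdot X}/Z(\kappa)$
relative to the uniform law. We allow $\eta=0$, which by continuity does not
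affect~\eqref{eq:B}. The normalizing function is
\[
 Z(z)=\Gamma(n/2)(2/z)^{n/2-1}I_{n/2-1}(z)=\prod_{k\ge1}(1+z^2/j_k^2),
\]
where $2<j_1<j_2<\cdots$ are the positive zeros of $J_{n/2-1}$. The Bessel
asymptotics in \cite[\S10.40]{dlmf} give
\begin{equation}\label{eq:Z}
 \abs{Z(z)}\le Ce^{\abs x}(1+\abs z)^{-\alpha},\qquad
 Z(x)\asymp e^{\abs x}(1+\abs x)^{-\alpha}.
\end{equation}
Put $\Lambda\coloneqq\log Z$, so that $\Lambda'=A_n$ and
$\int_\R\Lambda''=2$. The product shows that $\Lambda''\le\Lambda''(0)=1/n$ on
$\R$ and that $t\mapsto\Lambda(\sqrt t)$ is concave.

The variable $D=1-\mu\cdot X$ has density proportional to
$e^{-\kappa t}(t(2-t))^{\alpha-1}$ on $(0,2)$. Hence $\kappa D$ converges, with
all its moments, to a gamma variable of shape $\alpha$ as $\kappa\to\infty$. It
follows that
\begin{equation}\label{eq:A}
 A_n'(\kappa)\asymp(1+\kappa)^{-2},\qquad
 1-A_n(\kappa)\asymp A_n(\kappa)/\kappa\asymp(1+\kappa)^{-1}.
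\end{equation}
The covariance $\Sigma$ of $X$ has eigenvalue $A_n'(\kappa)$ along $\mu$ and
$A_n(\kappa)/\kappa$ on $\mu^\perp$. The component of $X$ in $\mu^\perp$
satisfies $\norm{X_\perp}^2\le2D$. So every moment of
$Y\coloneqq\Sigma^{-1/2}(X-\E_\eta X)$ is bounded uniformly in $\eta$.

\begin{lemma}[Characteristic function]\label{lem:cf}
For all $\eta$, the characteristic function $\varphi$ of $Y$ satisfies
$\abs{\varphi(b)}\le(1+c\norm b^2)^{-\alpha/2}$.
\end{lemma}

\begin{proof}
We have $\abs{\varphi(\Sigma^{1/2}b)}=\abs{Z(z)}/Z(\kappa)$, where
$z^2=(\eta+ib)\cdot(\eta+ib)$ and $x\ge0$. Note that
\begin{equation}\label{eq:re}
 2x^2=\abs{z^2}+\operatorname{Re}z^2\le2\norm\eta^2 .
\end{equation}
We first show that $\abs{\varphi(b)}\le C(1+\norm b)^{-\alpha}$. For
$\kappa\le1$ this follows from \eqref{eq:Z} and $\abs z^2\ge\norm b^2-1$. For
$\kappa\ge1$ write $b=b_1\mu+b_\perp$ and $t=\kappa-x\ge0$. Comparing real and
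imaginary parts of $z^2$ gives $b_1=xy/\kappa$ and
$\norm{b_\perp}^2=(\kappa^2-x^2)(1+y^2/\kappa^2)$. By \eqref{eq:A},
\[
 1+\norm{\Sigma^{1/2}b}\le C(1+t)(1+\abs y/\kappa)
 \le C(1+t)^2\,\frac{1+\abs z}{\kappa}.
\]
Since $\abs{Z(z)}/Z(\kappa)\le Ce^{-t}(\kappa/(1+\abs z))^\alpha$, the claim
follows.

In particular $\abs\varphi\le1/2$ outside a fixed ball. Iterating the inequality
$1-\abs{\varphi(2b)}^2\le4(1-\abs{\varphi(b)}^2)$ gives
$1-\abs{\varphi(b)}^2\ge c\min(1,\norm b^2)$. The two bounds together prove the
lemma.
\end{proof}

\subsection{The sufficient statistic}

Let $T=\sum_iX_i$ and $S=T/\sqrt N$, and define
\[
 Z_N(z)\coloneqq\E_0e^{z\mu\cdot S}=Z(z/\sqrt N)^N,\qquad
 \Phi(x)\coloneqq\log Z_N(x).
\]
Then $0<\Phi''\le1$ and $\abs{Z_N(z)}\le Z_N(x)$. Concavity of
$\Lambda(\sqrt t)$ gives $Z_N(x)\ge Z(x)$. If $\nu\ge5$, Lemma~\ref{lem:cf} and
Bernoulli's inequality give
\begin{equation}\label{eq:ZN}
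 \abs{Z_N(z)}\le CZ_N(x)\Bigl(1+\frac{\abs y}{1+\abs x/\sqrt N}\Bigr)^{-q-1}.
\end{equation}
Next, $\sum_i\norm{X_i-T/\norm T}^2=2(N-\norm T)$. So $N-\norm T\le t$ forces
every $X_i$ to lie within $2\sqrt t$ of $X_1$. The density of $X_i$ is at most
$C(1+\kappa)^\alpha$, and therefore
\begin{equation}\label{eq:small}
 P_\eta(N-\norm T\le t)\le C_N\bigl((1+\kappa)t\bigr)^{\nu/2}.
\end{equation}

For $N\ge2$, the law of $S$ under $P_0$ has a radial Lebesgue density on $\R^n$.
We write $p(\rho)$ for its value at radius $\rho$. The next bound is one half of
a uniform saddlepoint approximation; compare~\cite{jensen}.

\begin{lemma}[Density of $S$]\label{lem:density}
If $N\ge2$, $a=\sqrt N\kappa>0$ and $\rho=\sqrt NA_n(\kappa)$, then
\[
 p(\rho)\ge c\,(1+\kappa)^{\alpha+1}Z_N(a)e^{-a\rho}.
\]
In particular $p(\rho)\ge c$ for $0<\rho\le1/2$.
\end{lemma}

\begin{proof}
The density of $S$ under $P_{\kappa\mu}$, evaluated at its mean $\rho\mu$, is
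$p(\rho)e^{a\rho}/Z_N(a)$. For large $N$ it equals
$(\det\Sigma)^{-1/2}(2\pi)^{-n}\int\varphi(b/\sqrt N)^N\dd b$. By
Lemma~\ref{lem:cf}, the bounded third moments of $Y$ and dominated convergence,
the integral tends to $(2\pi)^{n/2}$ uniformly in $\kappa$. As
$(\det\Sigma)^{-1/2}\asymp(1+\kappa)^{\alpha+1}$, this settles all but finitely
many $N$.

For fixed $N$, let $p_N$ be the density of $T$ under $P_0$. By \eqref{eq:Z} and
\eqref{eq:A}, it suffices to show that $p_N(t)\ge c_N(N-\norm t)^{\nu/2-1}$ for
$\norm t<N$. This holds for
$p_2(t)=c\norm t^{-1}(4-\norm t^2)^{\alpha-1}$, and we use induction through
$p_{N+1}(t)=\E_0\,p_N(t-X)$. If $0<\norm t<N$, then $\norm{t-X}\le N-\frac12$
whenever $X$ is within $\frac12$ of $t/\norm t$. If $\norm t=N+1-\delta$ with
$0<\delta\le1$, the cap $1-X\cdot t/\norm t\le\delta/4$ has probability at least
$c\delta^\alpha$, and on it $\delta/2\le N-\norm{t-X}\le\delta$. Both cases give
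the bound for $N+1$.

Finally, $\rho\le1/2$ implies $a\le C$ by \eqref{eq:A}.
\end{proof}

\subsection{The maximum likelihood estimator}

The MLE is $\hat\kappa=A_n^{-1}(\bar R)$, where $\bar R=\norm{\bar X}$ and
$\bar X=T/N$.

\begin{lemma}[Risk of the MLE]\label{lem:mle}
If $\nu\ge5$, then $\E_\eta(\hat\kappa-\kappa)^2\le C(1+\kappa)^2/N$.
\end{lemma}

\begin{proof}
By \eqref{eq:A},
$\abs{\hat\kappa-\kappa}\le C(1+\kappa)(1+\hat\kappa)\abs{\bar R-A_n(\kappa)}$
and $1+\hat\kappa\asymp(1-\bar R)^{-1}$. Let $m$ be the least integer with
$(m-1)(n-1)\ge5$, and form $\lfloor N/m\rfloor$ disjoint blocks of size $m$ with
sums $T_j$. Then $1-\bar R$ is at least $1/(2m)$ times the average of the
$m-\norm{T_j}$. Jensen's inequality and \eqref{eq:small} give
$\norm{1+\hat\kappa}_{L^{9/4}}\le C(1+\kappa)$.

The moment bounds on $Y$ and Rosenthal's inequality give
$\norm{\bar R-A_n(\kappa)}_{L^{18}}\le C/((1+\kappa)\sqrt N)$. For $\kappa\le1$
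use the triangle inequality. For $\kappa\ge1$ divide the identity
$\bar R^2-A_n^2=(\mu\cdot\bar X)^2-A_n^2+\norm{\bar X_\perp}^2$ by
$\bar R+A_n(\kappa)\ge A_n(1)$. H\"older's inequality finishes the proof.
\end{proof}

\subsection{Bernstein's constant}

We define
\begin{equation}\label{eq:beta}
 \beta\coloneqq\inf\Bigl\{\sup_{x\in\R}\bigl\lvert F(x)-\abs x\bigr\rvert:\
 F\text{ entire of exponential type at most }1\Bigr\}.
\end{equation}
Bernstein~\cite{bernstein13,bernstein38} showed that the error of best
approximation of $\abs x$ on $[-1,1]$ by polynomials of degree $k$ is asymptotic
to $\beta/k$. Numerically $\beta=0.280169\ldots$~\cite{varga}. We need
near-minimizers whose error decays quickly.

\begin{lemma}[Localized approximation]\label{lem:F}
For every $\delta>0$ there is an even entire $F$, real on $\R$, such that
$\sup_\R\lvert F(x)-\abs x\rvert\le\beta+\delta$ and, for every $j$,
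\[
 \abs{F(z)-z}\le C_{j,\delta}\,e^{\abs y}(1+\abs z)^{-j}\qquad(x\ge0).
\]
\end{lemma}

\begin{proof}
Take $F_0$ in \eqref{eq:beta} with error at most $\beta+\delta/2$. After
symmetrizing, it is even and real on $\R$. Let $k$ be even, with
$0\le k\le k(0)$ on $\R$, $\int k=1$ and $\hat k\in C_c^\infty(-1,1)$. Then
$\abs{k(z)}\le C_je^{\abs y}(1+\abs z)^{-j}$. The even entire function
\[
 F_1(z)\coloneqq\int_\R\abs t\,k(z+t)\dd t=z+2\int_0^\infty t\,k(z+t)\dd t
\]
has the required decay. The difference $F_0-F_1$ has type at most $1$ and is
bounded on $\R$, so it is $O(e^{\abs y})$ by the Phragm\'en--Lindel\"of
principle. Put $F_2(z)=F_1(z)+(F_0-F_1)(z)\,k(\eps z)/k(0)$. On $\R$ its error
is a convex combination of the errors of $F_0$ and $F_1$. The latter vanishes at
infinity, so the error of $F_2$ is at most $\beta+\delta/2+o(1)$ as $\eps\to0$.
Take $F(z)=(1+\eps)F_2(z/(1+\eps))$ with $\eps$ small.
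\end{proof}

\section{An obstacle problem for the Fisher information}\label{sec:obstacle}

Along a line through $\eta=0$, the mean of an estimator multiplied by $Z^N$ is
an entire function. The bias controls this function on the real axis, and the
variance controls it everywhere else. We now study the extremal problem that
these two constraints define.

Let $\HH=\{y>0\}$. For $\lambda>0$, let $\mathcal V_\lambda$ be the class of
functions $v$ on $\HH$ such that
\[
 v(z)+\Lambda(x)\text{ is subharmonic},\qquad v\le\lambda,\qquad
 \limsup_{z\to t}v(z)\le0\ \text{ for all }t\in\R.
\]
Define
\begin{equation}\label{eq:s}
 v_\lambda\coloneqq\sup_{v\in\mathcal V_\lambda}v,\qquad
 s_n(\lambda)\coloneqq\lim_{y\downarrow0}\frac{v_\lambda(iy)}{y}.
\end{equation}
This is the Perron solution of the obstacle problem in which $v=0$ on $\R$,
$v\le\lambda$, and $-\Delta v=A_n'(x)$ wherever $v<\lambda$.

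The zero function is admissible and the constraints are convex. Hence
$v_\lambda$ is nonnegative, nondecreasing and concave in $\lambda$. In
particular,
\begin{equation}\label{eq:concave}
 v_{\lambda'}\le(\lambda'/\lambda)\,v_\lambda\qquad(\lambda'\ge\lambda).
\end{equation}

\begin{proposition}[Properties of $s_n$]\label{prop:obstacle}
We have $v_\lambda\in\mathcal V_\lambda$, and the limit $s=s_n(\lambda)$ exists.
With $\ell=\min(1,\sqrt\lambda)$:
\begin{enumerate}[label=(\roman*)]
\item $c\,sy\,(1+\abs z/\ell)^{-2}\le v_\lambda(z)\le Csy$ on $\HH$.
\item $\abs{v_\lambda(z)-sy}\le Cs\abs z^2/\ell$ on $\HH$.
\item $s_n$ is concave and strictly increasing, and
$s_n(\lambda)\asymp\log(1+\sqrt\lambda)$. Moreover,
\[
 s_n(\lambda)\sim\sqrt{2\lambda/n}\quad(\lambda\to0),\qquad
 s_n(\lambda)=\tfrac2\pi\log\lambda+O(1)\quad(\lambda\to\infty).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
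Write $\bar s=\log(1+\sqrt\lambda)$. Note that $\ell\le C\bar s$ and
$\ell\le\lambda/\bar s$.

\emph{Step 1: Upper barriers.}
Let $v\in\mathcal V_\lambda$. Suppose that $P\ge0$ is bounded and continuous on
the strip $0\le y\le h$, with $\Delta P\le-\Lambda''(x)$ inside. Then
$v-P-\lambda y/h$ is subharmonic and bounded above, with nonpositive boundary
values. So $v\le\lambda y/h+P$ in the strip. Above the strip,
$v\le\lambda y/h$ trivially. Choosing $P=y(h-y)/(2n)$ and $h=\sqrt{2n\lambda}$
gives
\begin{equation}\label{eq:up1}
 v(z)\le y\sqrt{2\lambda/n}.
\end{equation}
For $\lambda\ge1$ we may instead take $h=\lambda$ and
$P(z)=\int\Lambda''(\xi)Q(x-\xi,y)\dd\xi$, where
\[
 Q(x,y)=\sum_{k\text{ odd}}\frac{2h}{k^2\pi^2}\,
 e^{-k\pi\abs x/h}\sin\frac{k\pi y}h .
\]
Indeed $-\Delta Q$ is length measure on the segment $x=0$ of the strip, and $Q$
vanishes on the boundary. From $\sin t\le t$ and $\coth t\le1+1/t$,
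\[
 0\le Q(x,y)\le\frac y\pi\log\coth\frac{\pi\abs x}{2h}
 \le\frac y\pi\Bigl(\log h+\log\bigl(1+1/\abs x\bigr)\Bigr).
\]
Since $\Lambda''$ is bounded and has integral $2$, we obtain
\begin{equation}\label{eq:up2}
 v(z)\le y\bigl(\tfrac2\pi\log\lambda+C\bigr)\qquad(\lambda\ge1).
\end{equation}
Thus $v_\lambda\le\min(\lambda,C\bar sy)$. The upper semicontinuous
regularization of $v_\lambda$ obeys the same bound, so it is admissible and
equals $v_\lambda$.

\emph{Step 2: Regularity at the origin.}
For a small $c$ we have $v_\lambda\le\lambda/2$ in the strip $0<y<c\ell$.
Poisson modification of $v_\lambda+\Lambda(x)$ on a sufficiently small disc in
this strip preserves admissibility. By maximality, $v_\lambda+\Lambda(x)$ is
harmonic in the strip. The function $\Lambda$ is holomorphic for $\abs z<2$, and
$\operatorname{Re}\Lambda(z)-\Lambda(x)=O(y^2)$ for $\abs z\le1$. Hence
$v_\lambda+\Lambda(x)-\operatorname{Re}\Lambda(z)$ is harmonic and $O(\bar sy)$
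in the half-disc of radius $c\ell$. Schwarz reflection and interior derivative
estimates show that $s$ exists and that
\begin{equation}\label{eq:taylor}
 \abs{v_\lambda(z)-sy}\le C\bar s\abs z^2/\ell
\end{equation}
for $\abs z\le c\ell/2$. For larger $\abs z$, \eqref{eq:taylor} follows from
Step~1.

\emph{Step 3: A lower barrier.}
For $w=\xi+it$, let $g(z,w)=\frac1{2\pi}\log\abs{(z-\bar w)/(z-w)}$ be the Green
function of $\HH$, and set
\[
 v^h(z)\coloneqq\int_0^h\!\!\int_\R g(z,w)\Lambda''(\xi)\dd\xi\dd t .
\]
Then $v^h+\Lambda(x)$ is subharmonic. From $\int g\dd\xi=\min(y,t)$ we get
$v^h\le hy/n$ and $v^h\le h^2/(2n)$. From
$g(z,w)\le\frac1{2\pi}\log(1+2h/\abs{y-t})$ we get $v^h\le C_0h$. So
$v^h\in\mathcal V_\lambda$ for $h=\max(\sqrt{2n\lambda},\lambda/C_0)$. As
$g(z,w)\ge yt/(\pi\abs{z-\bar w}^2)$,
\begin{equation}\label{eq:low}
 v_\lambda(z)\ge\frac y\pi\int_0^h\!\!\int_\R
 \frac{t\,\Lambda''(\xi)}{(\abs z+\abs w)^2}\dd\xi\dd t .
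\end{equation}
Keep only $t\ge\ell$, where $\abs z+\abs w\le\abs w(1+\abs z/\ell)$. We have
$\int t\abs w^{-2}\Lambda''(\xi)\dd\xi\ge c/(1+t)$ and $h\ge2\sqrt\lambda$.
Therefore $v_\lambda(z)\ge c\bar sy(1+\abs z/\ell)^{-2}$. With Steps~1 and~2,
this proves $s\asymp\bar s$, (i) and (ii). The function $s_n$ is concave,
nondecreasing and unbounded, so it is strictly increasing.

\emph{Step 4: The two limits.}
Letting $z=iy\to0$ in \eqref{eq:low} gives
\[
 s\ge\frac1{2\pi}\int_\R\Lambda''(\xi)\log(1+h^2/\xi^2)\dd\xi .
\]
As $\lambda\to0$ we have $h=\sqrt{2n\lambda}$, and the substitution $\xi=hu$
shows that the right side is asymptotic to $h/n=\sqrt{2\lambda/n}$. As
$\lambda\to\infty$ it is at least $\frac2\pi\log h-C$, by \eqref{eq:A}. These
bounds match \eqref{eq:up1} and \eqref{eq:up2}.
\end{proof}

We use the proposition on the scale of $S$. For $K\ge e^2$ put
\begin{equation}\label{eq:scale}
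 L\coloneqq\tfrac12\log K,\qquad \tau\coloneqq\sqrt N\,s_n(L/N),\qquad
 V(z)\coloneqq N\,v_{L/N}\Bigl(\frac{x+i\abs y}{\sqrt N}\Bigr),
\end{equation}
with $V=0$ on $\R$. Here $\sqrt N\ell\ge1$, so on all of $\C$,
\begin{equation}\label{eq:V}
 \frac{c\,\tau\abs y}{(1+\abs z)^2}\le V(z)\le\min(L,C\tau\abs y),\qquad
 \bigl\lvert V(z)-\tau\abs y\bigr\rvert\le C\tau\abs z^2 .
\end{equation}
The function $\Phi(x)+V(z)$ is subharmonic on $\C$. At real points the
sub-mean inequality holds because $V\ge0$ and $\Phi$ is convex. Finally, (iii)
gives
\begin{equation}\label{eq:tau}
 c\log(1+\sqrt L)\le\tau\le C\sqrt L .
\end{equation}
So $\tau\to\infty$ as $K\to\infty$, uniformly in $N$.

\section{Impossibility of cheap bias reduction}\label{sec:lower}

We first show that for the smallest samples the bias cannot even be bounded.

\begin{theorem}[Small samples]\label{thm:small}
Let $\nu\le4$. If $\hat\theta$ has finite variance at one parameter value, then
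$\Bias(\hat\theta)=\infty$.
\end{theorem}

\begin{proof}
All likelihood ratios are bounded, so $\hat\theta\in L^2(P_0)$. The average of
$\E_{\kappa\mu}\hat\theta$ over $\mu\in\Sph{n-1}$ is $\E_0[\hat\theta H_\kappa]$,
where $H_\kappa=Z(\kappa\norm T)/Z(\kappa)^N$. For $\kappa\ge1$, \eqref{eq:Z}
gives
\[
 H_\kappa\le C\kappa^{\nu/2}e^{-\kappa(N-\norm T)/2},
\]
as one sees by treating $\norm T\ge\frac12$ and $\norm T<\frac12$ separately. By
\eqref{eq:small}, $\E_0H_\kappa^2\le C\kappa^{\nu/2}\le C\kappa^2$. Thus
$H_\kappa/\kappa$ is bounded in $L^2(P_0)$. It tends to zero in $L^1(P_0)$, so
it tends to zero weakly in $L^2(P_0)$. The average of
$\E_{\kappa\mu}\hat\theta$ is therefore $o(\kappa)$ as $\kappa\to\infty$.
\end{proof}

The main lower bound needs only a first moment, and it allows that moment to
grow polynomially in $\kappa$.

\begin{theorem}[Lower bound]\label{thm:lower}
Fix $C_1>0$, an integer $m\ge0$ and $b<\beta$. There is a $K_0$, independent of
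$N$, with the following property. If $K\ge K_0$ and
\begin{equation}\label{eq:moment}
 \sqrt N\,\E_\eta\abs{\hat\theta}\le C_1\sqrt K\,(1+\sqrt N\kappa)^m
 \quad\text{for all }\eta,
\end{equation}
then $\Bias(\hat\theta)>b/(\sqrt N\tau)$.
\end{theorem}

\begin{proof}
Suppose not. Then there is a sequence of triples $(N,K,\hat\theta)$ satisfying
\eqref{eq:moment}, with $K\to\infty$ and $\sqrt N\Bias(\hat\theta)\le b/\tau$.
Constants in this proof may depend on $C_1$ and $m$.

\emph{Step 1: Pass to an entire function.}
Fix $\mu$ and let $G(z)=\sqrt N\,\E_0[\hat\theta e^{z\mu\cdot S}]$. For real $x$
we have $G(x)/Z_N(x)=\sqrt N\,\E_{x\mu/\sqrt N}\hat\theta$. Hence
\begin{equation}\label{eq:G}
 \Bigl\lvert\frac{G(x)}{Z_N(x)}-\abs x\Bigr\rvert\le\frac b\tau,\qquad
 \abs{G(z)}\le C_1e^L(1+\abs x)^mZ_N(x).
\end{equation}

\emph{Step 2: Compare with the obstacle problem.}
On the closed upper half-plane put
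\[
 u(z)=\log\Bigl\lvert\frac{G(z)}{2(z+i/\tau)(z+i)^m}\Bigr\rvert-\Phi(x).
\]
Since $b<1$, \eqref{eq:G} gives $u\le0$ on $\R$ and
$u\le L'\coloneqq L+\log(C\tau)$ on $\HH$. So
$N^{-1}u(\sqrt N\,\cdot)\in\mathcal V_{L'/N}$. By \eqref{eq:tau}, $L'\ge L$
eventually and $L'/L\to1$. By \eqref{eq:concave}, $u\le(L'/L)V$.

\emph{Step 3: Rescale.}
Let $f(z)=\tau G(z/\tau)$. For $y\ge0$, Step~2 and \eqref{eq:V} give
\[
 \abs{f(z)}\le2\abs{z+i}\,\abs{z/\tau+i}^m
 \exp\Bigl(\frac{x^2}{2\tau^2}+\frac{L'}L\Bigl(y+\frac{C\abs z^2}\tau\Bigr)\Bigr),
\]
and $\abs{f(\bar z)}=\abs{f(z)}$. By Montel's theorem, a subsequence converges
locally uniformly to an entire $F$ with $\abs{F(z)}\le2(1+\abs z)e^{\abs y}$.
Since $Z_N(x/\tau)\to1$, \eqref{eq:G} gives $\lvert F(x)-\abs x\rvert\le b$ on
$\R$. This contradicts \eqref{eq:beta}.
\end{proof}

\section{Estimators with arbitrarily small bias}\label{sec:upper}

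Throughout this section $\nu\ge5$. An unbiased estimator would correspond to the
function $\abs xZ_N(x)$, which is not entire. We replace it in three stages.
First we show that any even entire function close to $zZ_N(z)$ in the right
half-plane comes from an estimator. Next we exhibit one such function. Finally
we correct it near the origin.

\begin{proposition}[From entire functions to estimators]\label{prop:invert}
Let $M\ge1$. Let $G$ be even, entire and real on $\R$, with
\begin{equation}\label{eq:close}
 \abs{G(z)-zZ_N(z)}\le MZ_N(x)(1+\abs z)^{-q}\qquad(x\ge0).
\end{equation}
Then there is an estimator $\hat\theta$, depending only on $\bar R$, such that
for all $\eta$,
\[
 \sqrt N\,\E_\eta\hat\theta=\frac{G(\sqrt N\kappa)}{Z_N(\sqrt N\kappa)},\qquad
 \E_\eta(\hat\theta-\kappa)^2\le\frac{CM^2}{NA_n'(\kappa)}.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: Define the estimator.}
The function $w\mapsto G(\sqrt{w\cdot w})$ is entire on $\C^n$. By \eqref{eq:re}
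it is bounded by $CM(1+\norm w)e^{\sqrt N\norm{\operatorname{Re}w}}$. By the
Paley--Wiener--Schwartz theorem, it is the Laplace transform of a distribution
$f$ supported in the ball of radius $\sqrt N$. By \eqref{eq:ZN} and
\eqref{eq:close}, $\abs{G(iy)}\le CM(1+\abs y)^{-q}$. As $2q>n$, $f$ is a real
radial function with $\norm f_{L^2}\le CM$. Put
\[
 \hat\theta\coloneqq\frac{f(\rho)}{\sqrt N\,p(\rho)},\qquad\rho=\norm S .
\]
Since $p>0$ on $(0,\sqrt N)$, this estimator has the stated mean.

\emph{Step 2: Small resultants.}
Let $x=\sqrt N\kappa$. By Lemma~\ref{lem:density} and $Z_N(x)\ge Z(x)$,
\[
 N\,\E_\eta\bigl[(\hat\theta-\kappa)^2;\ \rho<\tfrac12\bigr]
 \le\frac{e^{x/2}}{Z(x)}\,(CM^2+2x^2)\le CM^2 .
\]

\emph{Step 3: A contour formula.}
Let $\gamma=n/2-1$, and let $\mathcal K_\gamma$ be the modified Bessel function
of the second kind. Radial Fourier inversion gives, for almost every $\rho$,
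\begin{equation}\label{eq:hankel}
 (2\pi)^{n/2}\rho^{\gamma}f(\rho)
 =\int_0^\infty G(iy)J_\gamma(\rho y)y^{\gamma+1}\dd y
 =\frac1\pi\int_\R G(z)\,\mathcal K_\gamma(\rho z)\,z^{\gamma+1}\dd y ,
\end{equation}
where $z=a+iy$ and $a\ge0$ is arbitrary. For $a=0$ the second equality is the
connection formula \cite[\S10.27]{dlmf}
\[
 \pi iJ_\gamma(t)=e^{-\gamma\pi i/2}\mathcal K_\gamma(-it)
 -e^{\gamma\pi i/2}\mathcal K_\gamma(it).
\]
To move the line, recall that
$\abs{\mathcal K_\gamma(w)}\le C\abs w^{-1/2}e^{-\operatorname{Re}w}$ for
$\operatorname{Re}w\ge0$ and $\abs w\ge\frac12$ \cite[\S10.40]{dlmf}. The last
integrand is thus $O(\abs y^{\alpha-q})=O(\abs y^{-3/2})$ on bounded vertical
strips. It is holomorphic for $x>0$ and continuous for $x\ge0$, so Cauchy's
theorem applies. Formula \eqref{eq:hankel} also holds with $(p,Z_N)$ in place of
$(f,G)$.

\emph{Step 4: Integrate through the saddle point.}
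Let $\rho\ge\frac12$, and take $a=\sqrt N\hat\kappa$ and $d=1+\hat\kappa$. As
$\rho=\sqrt NA_n(\hat\kappa)$, we have $a\ge n\rho\ge1$ and $a\asymp\rho d$.
Hence $\abs z\le C\rho d(1+\abs y/d)$ on the line of integration. Write
$G-aZ_N=iyZ_N+(G-zZ_N)$. By \eqref{eq:hankel}, \eqref{eq:ZN} and
\eqref{eq:close},
\begin{align*}
 \abs{f(\rho)-ap(\rho)}
 &\le C\rho^{-\alpha}e^{-a\rho}Z_N(a)\int_\R
 \Bigl(\frac{\abs y}{(1+\abs y/d)^{q+1}}+\frac M{(1+\abs z)^{q}}\Bigr)
 \abs z^\alpha\dd y\\
 &\le Ce^{-a\rho}Z_N(a)\,(d^{\alpha+2}+M).
\end{align*}
Dividing by the bound of Lemma~\ref{lem:density} gives
$\abs{\hat\theta-\hat\kappa}\le C(M+\hat\kappa)/\sqrt N$ on
$\{\rho\ge\frac12\}$. Step~2, Lemma~\ref{lem:mle} and \eqref{eq:A} now give the
risk bound.
\end{proof}

We turn to the second stage.

\begin{lemma}[A first approximation]\label{lem:G0}
There is an even entire $G_0$, real on $\R$, such that
$r(z)\coloneqq zZ_N(z)-G_0(z)$ satisfies
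\[
 \abs{r(z)}\le CZ_N(x)\,e^{-x/4}(1+\abs z)^{-q}\qquad(x\ge0).
\]
\end{lemma}

\begin{proof}
Let $g$ be the density of $\mu\cdot S$ under $P_0$. It is even and compactly
supported, and it is $C^1$ by \eqref{eq:ZN}. So
$zZ_N(z)=-\int g'(t)e^{zt}\dd t$. Fix a smooth odd $\chi$ equal to $1$ on
$[\frac12,\infty)$, and put $G_0(z)=-\int\chi(t)g'(t)e^{zt}\dd t$. This function
is even, and
\[
 r(z)=\int_\R\bigl[(\chi(t)-1)e^{(x+1)t}\bigr]\,
 \bigl[g'(t)e^{-t}\bigr]\,e^{iyt}\dd t .
\]
The $j$th derivative of the first factor has $L^1$ norm at most
$C_j(1+x)^je^{x/2}$. The Fourier transform of the second factor has modulus
$\abs{(-1+iy)Z_N(-1+iy)}\le C(1+\abs y)^{-q}$. Convolving the two transforms
gives $\abs{r(z)}\le C(1+x)^{C}e^{x/2}(1+\abs y)^{-q}$. The lemma follows from
$Z_N(x)\ge Z(x)$ and \eqref{eq:Z}.
\end{proof}

We are now ready to match Theorem~\ref{thm:lower}.

\begin{theorem}[Upper bound]\label{thm:upper}
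For every $b>\beta$ there is a $K_0$, independent of $N$, with the following
property. If $K\ge K_0$, some estimator depending only on $\bar R$ satisfies
\[
 \Bias(\hat\theta)\le\frac b{\sqrt N\tau},\qquad
 \E_\eta(\hat\theta-\kappa)^2\le\frac K{NA_n'(\kappa)}\quad\text{for all }\eta .
\]
\end{theorem}

\begin{proof}
Choose $\delta\in(0,\frac12)$ with $(\beta+\delta)/(1-\delta)<b$. Constants may
now depend on $\delta$, and we assume $\tau\ge2$. Take $F$ from
Lemma~\ref{lem:F}, and put
\[
 F_\tau(z)=\frac{F((1-\delta)\tau z)}{(1-\delta)\tau},\qquad
 W(z)=\Phi(x)+(1-\delta)V(z).
\]
Write $z^*=z$ for $x\ge0$ and $z^*=-z$ for $x<0$, so that
$r(z^*)=z^*Z_N(z)-G_0(z)$.

\emph{Step 1: Glue.}
Let $\psi$ be a smooth radial cutoff, equal to $1$ for $\abs z\le\tau^{-1/2}$
and to $0$ for $\abs z\ge2\tau^{-1/2}$, with
$\abs{\nabla\psi}\le C\sqrt\tau$. Let $\omega$ be a fixed smooth function of
$\abs{y/x}$, equal to $1$ for $\abs y\le\abs x$ and to $0$ for
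$\abs y\ge2\abs x$. Both take values in $[0,1]$. The function
\[
 H\coloneqq\psi\,(F_\tau Z_N-G_0)+(1-\psi)\,\omega\,r(z^*)
\]
is smooth and even, and $H(\bar z)=\overline{H(z)}$. Moreover,
\begin{equation}\label{eq:dbar}
 \dbar H=(F_\tau-z^*)Z_N\,\dbar\psi
 +r(z^*)\bigl[(1-\omega)\,\dbar\psi+(1-\psi)\,\dbar\omega\bigr].
\end{equation}

\emph{Step 2: The gluing error is negligible.}
On the support of $\psi$, \eqref{eq:V} gives $\tau\abs y\le V+C$. By
Lemma~\ref{lem:F}, on that support,
\begin{equation}\label{eq:local}
 \abs{(F_\tau-z^*)Z_N}\le C_j\,e^{W}(1+\tau\abs z)^{-j}.
\end{equation}
Where $\dbar\psi\ne0$ we also have $\tau\abs z\ge\sqrt\tau$. This controls the
first term of \eqref{eq:dbar}.

The bracket in \eqref{eq:dbar} is $O(\sqrt\tau)$, and it vanishes unless
$\abs y\ge\abs x$ and $\abs z\ge\tau^{-1/2}$. On its support, either
$\abs z\le2$ or $\abs x\ge\abs z/\sqrt5$. There Lemma~\ref{lem:G0} and the lower
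bound in \eqref{eq:V} give
\[
 \abs{r(z^*)}e^{-W}\le C\exp\Bigl(-c\abs z-\frac{c\,\tau\abs z}{(1+\abs z)^2}\Bigr)
 \le C\exp\bigl(-c'\abs z-c'\sqrt\tau\bigr).
\]
The last inequality follows by considering $\abs z\le\sqrt\tau$ and
$\abs z\ge\sqrt\tau$ separately. Altogether,
\begin{equation}\label{eq:err}
 \abs{\dbar H}\le C\tau^{-3}e^{W-c\abs z}\quad\text{on }\C .
\end{equation}

\emph{Step 3: Restore analyticity.}
We use H\"ormander's theorem \cite[Thm.~4.4.2]{hormander}. It states that if
$\phi$ is subharmonic on $\C$ and $\int\abs g^2e^{-\phi}<\infty$, then
$\dbar u=g$ has a solution with
\[
 \int\abs u^2e^{-\phi}(1+\abs z^2)^{-2}\le\int\abs g^2e^{-\phi}.
\]
Let $\Pi(z)$ be the average of $\log\abs{z-w}$ over $w$ in the rectangle
$[-1,1]\times[-h,h]$. Then $\Delta\Pi=\pi/(2h)$ on the rectangle and
$\Delta\Pi=0$ outside it. Since $\Phi''\ge c$ on $[-1,1]$ for every $N$, we can
fix $h=h(n,\delta)$ so that $\delta\Phi(x)-(q+2)\Pi$ is subharmonic. Then
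\[
 \tfrac12\phi\coloneqq W-(q+2)\Pi
 =(1-\delta)(\Phi+V)+\bigl(\delta\Phi-(q+2)\Pi\bigr)
\]
is subharmonic. Also $\Pi=\log(1+\abs z)+O(1)$. By \eqref{eq:err}, there is a
$u$ with $\dbar u=\dbar H$ and
\begin{equation}\label{eq:L2}
 \int_\C\abs u^2e^{-2W}(1+\abs z)^{2q}\le C\tau^{-6}.
\end{equation}
The weight in \eqref{eq:L2} is invariant under $z\mapsto-z$ and
$z\mapsto\bar z$. After averaging, we may assume that $u$ is even and that
$u(\bar z)=\overline{u(z)}$. Then
\[
 G\coloneqq G_0+H-u
\]
is even, entire and real on $\R$. In particular $u$ is smooth.

\emph{Step 4: Bound the correction pointwise.}
Let $\mathcal D$ be the disc of radius $1/\tau$ about $z_0=x_0+iy_0$. For smooth
$U$, the Cauchy--Pompeiu formula gives
\[
 \abs{U(z_0)}\le C\tau\norm U_{L^2(\mathcal D)}
 +C\tau^{-1}\sup_{\mathcal D}\abs{\dbar U}.
\]
Apply this to $U=u\exp(-\Phi(x_0)-\Phi'(x_0)(z-z_0))$. The exponential factor is
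holomorphic. Since $0<\Phi''\le1$, its modulus on $\mathcal D$ is comparable to
$e^{-\Phi(x)}$. From \eqref{eq:err} and \eqref{eq:L2},
\begin{equation}\label{eq:u}
 \abs{u(z_0)}\le C\tau^{-2}Z_N(x_0)(1+\abs{z_0})^{-q}
 \exp\Bigl((1-\delta)\sup_{\mathcal D}V\Bigr).
\end{equation}
By \eqref{eq:V}, the supremum is always at most $L$, and it is at most $C$ when
$z_0$ is real.

\emph{Step 5: Read off the bias and the risk.}
For $x\ge0$,
\[
 G-zZ_N=\psi\,(F_\tau-z)Z_N-(1-\psi)(1-\omega)\,r-u .
\]
By \eqref{eq:local}, Lemma~\ref{lem:G0} and \eqref{eq:u}, condition
\eqref{eq:close} holds with $M=Ce^{(1-\delta)L}$. The estimator of
Proposition~\ref{prop:invert} therefore has mean squared error at most
$CK^{1-\delta}/(NA_n'(\kappa))$. On the real axis the middle term vanishes, so
\[
 \sqrt N\Bias(\hat\theta)=\sup_{x\ge0}\Bigl\lvert\frac{G(x)}{Z_N(x)}-x\Bigr\rvert
 \le\frac{\beta+\delta}{(1-\delta)\tau}+\frac C{\tau^2}.
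\]
By \eqref{eq:tau}, both claims hold once $K$ exceeds a threshold depending only
on $n$ and $b$.
\end{proof}

\section{The price of small bias}\label{sec:price}

We now combine the two bounds.

\begin{theorem}[Least worst-case bias]\label{thm:main}
Fix $n\ge2$. If $(N-1)(n-1)\le4$, then $B_N(K)=\infty$ for every $K$. For the
remaining sample sizes,
\[
 \lim_{K\to\infty}\ \sup_{N:\,(N-1)(n-1)\ge5}\
 \Bigl\lvert N\,s_n\Bigl(\frac{\log K}{2N}\Bigr)B_N(K)-\beta\Bigr\rvert=0 .
\]
\end{theorem}

\begin{proof}
The first claim is Theorem~\ref{thm:small}. Since $\sqrt N\tau=Ns_n(L/N)$, the
upper bound is Theorem~\ref{thm:upper}. For the lower bound, let $\hat\theta$
satisfy the variance constraint in \eqref{eq:B}. As $\tau\to\infty$, we may
assume that $\sqrt N\Bias(\hat\theta)\le1$. Then \eqref{eq:A} gives
\[
 \sqrt N\,\E_\eta\abs{\hat\theta}\le\sqrt N\kappa+1+C\sqrt K(1+\kappa),
\]
and Theorem~\ref{thm:lower} applies with $m=1$.
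\end{proof}

For a fixed sample, nothing is saved by asking for a small variance at one
parameter value only.

\begin{corollary}[Doubly exponential law]\label{cor:fixed}
Fix $N$ with $\nu\ge5$, and fix any $\eta_0\in\R^n$. Let $\Var^*(\eps)$ be the
infimum of $\Var_{\eta_0}\hat\theta$ over all estimators with
$\Bias(\hat\theta)\le\eps$. Then $\Var^*(\eps)<\infty$ for every $\eps>0$, and
\[
 \lim_{\eps\to0}\ \eps\log\log\Var^*(\eps)=\frac{\pi\beta}{2N}
 =\frac{0.4400\ldots}{N}.
\]
\end{corollary}

\begin{proof}
Put $K_\pm=\exp\exp((1\pm\delta)\pi\beta/(2N\eps))$, where $0<\delta<1$. By
Theorem~\ref{thm:main} and Proposition~\ref{prop:obstacle}(iii),
$B_N(K_+)\sim\eps/(1+\delta)$. So $\Var^*(\eps)=O(K_+)$.

Conversely, suppose that $\Bias(\hat\theta)\le\eps\le1$ and
$\Var_{\eta_0}\hat\theta\le K_-$. By \eqref{eq:Z},
$\dd P_\eta/\dd P_{\eta_0}\le C_{N,\eta_0}(1+\kappa)^{N\alpha}$. Hence
\eqref{eq:moment} holds with $K=K_-$, $m=\lceil N\alpha\rceil$ and a constant
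$C_1$ independent of $\eps$. Theorem~\ref{thm:lower} gives
$\eps\ge(1-o(1))\eps/(1-\delta)$, which is false for small $\eps$.
\end{proof}

For growing samples, \eqref{eq:main} prices every bias below the standard error.

\begin{corollary}[Three regimes]\label{cor:regimes}
Let $K^*=\inf\{K:B_N(K)\le\eps\}$. Along any sequence of pairs $(N,\eps)$ with
$\nu\ge5$ and $\sqrt N\eps\to0$:
\begin{enumerate}[label=(\roman*)]
\item if $N\eps\to\infty$, then $\log K^*\sim n\beta^2/(N\eps^2)$;
\item if $N\eps\to b\in(0,\infty)$, then $\log K^*\sim2N\,s_n^{-1}(\beta/b)$;
\item if $N\eps\to0$, then $\log(N^{-1}\log K^*)\sim\pi\beta/(2N\eps)$.
\end{enumerate}
\end{corollary}

\begin{proof}
For each large fixed $K$, Theorem~\ref{thm:main} and \eqref{eq:tau} bound
$\sqrt NB_N(K)$ away from zero. Hence $K^*\to\infty$. We have
$B_N(2K^*)\le\eps<B_N(K^*/2)$. By \eqref{eq:concave}, changing $K$ by a bounded
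factor changes $s_n(\log K/(2N))$ by a factor $1+o(1)$. Therefore
$s_n(\log K^*/(2N))\sim\beta/(N\eps)$, and Proposition~\ref{prop:obstacle}(iii)
gives the three cases.
\end{proof}

Case~(i) has the order familiar from Gaussian means~\cite{lns,cai}, and it sees
the model only through $A_n'(0)=1/n$. Case~(ii) involves the whole information
curve. Case~(iii) sees only its total mass $\int_\R A_n'=2$, the diameter of the
sphere, which is why the dimension drops out. As an example, a bias of at most
$N^{-2}$ for all $\kappa$ is attainable, but it requires
$K=\exp\exp((\pi\beta/2+o(1))N)$.

\begin{remark}[Bounded concentrations]
The second exponential is caused by the unbounded range of $\kappa$. Fix $N$
with $\nu\ge5$, and require a bias of at most $\eps$ only for
$\sqrt N\kappa\le a$. The functions $E_m(z)=(2m\sinh(z/2m)/z)^m$ satisfy
$\abs{E_m(z)}\le e^{\abs x/2}(Cm/(1+\abs z))^m$, and $r(\abs x)/E_m(x)$ is
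Lipschitz on $[-a,a]$ uniformly in $m$. By Jackson's theorem there is an even
polynomial $P$ of degree at most $k=O(1/\eps)$ with
$\abs{PE_m-r(\abs x)}\le\eps$ on $[-a,a]$, where $m=k+\lceil q\rceil$. Being
bounded on that interval, $P$ satisfies $\abs{P(z)}\le(C_{N,a}(1+\abs z))^k$.
Proposition~\ref{prop:invert}, applied to $G_0+PE_m$, shows that
$K=\exp(O(\eps^{-1}\log\eps^{-1}))$ suffices.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have made the impossibility theorem of~\cite{jjp} quantitative. Among
estimators of finite variance, the infimum of the worst-case bias for $\kappa$
is infinite when $(N-1)(n-1)\le4$, and it is zero but unattained otherwise. In
the second case the best bias at a large prescribed variance is given by
\eqref{eq:main}, uniformly in the sample size. The estimators that attain it
serve to show that the lower bound is exact, and we do not propose them for
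practical use. The practical message is that a bias correction of order $N^{-1}$
or better cannot hold for all concentrations at a tolerable variance.

Some questions remain open. Does $s_n$ have a closed form in some dimension? How
does the trade-off change when $n$ grows with $N$? What is the least worst-case
bias when the estimator must be nonnegative?

\end{document}
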